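# Wasserstein Two-Sample Statistical Tests Near the Diameter of a Tree Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how far apart two distributions of trees must be before a two-sample test can be guaranteed to distinguish them. Under the unit-cost tree edit distance, the unlabeled ordered trees with $N$ nodes form a space of diameter $2N-4$. We show that, in the worst case, the Wasserstein distance required by the best test is asymptotically this entire diameter if and only if the sample size $K$ is subexponential in $N$. The remaining gap is governed by the size of the common part that is forced between two of any $K$ trees. Let $H=N/\log_2K$, and suppose that $K\ge N$ and $H\to\infty$. For the general edit distance, the gap has order $N/\log H$, up to a factor of $\log\log H$. When only leaves can be edited, it is $2^{\Theta(\sqrt{\log H})}\log K$. In both cases, our guarantees of detection are attained by the Wasserstein permutation test.

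## 1 Introduction

This article establishes limits that apply to every two-sample test in a tree metric space. Tanaka-Ishii and Kobayashi (n.d.) compared sets of sentence trees by a permutation test whose statistic is the Wasserstein distance over the tree edit distance (TED). They fix the number $N$ of nodes, draw $K$ trees from each set, and use the average p-value over repeated draws as a measure of similarity. Their analysis lets $K$ grow in a fixed finite space. It leaves open how $K$ must depend on $N$, and how much another test could gain.

We examine the case that should be easiest, in which two distributions are either equal or almost a diameter apart. For binary strings under insertions and deletions, there is little room at such distances: among any three strings of equal length, two have a majority symbol in common and are thus within half the diameter. An ordered tree can be written as a binary string, so one might expect the same of trees. We show instead that, for every fixed $\varepsilon>0$ and large $N$, exponentially many trees can have all their mutual distances above $(2-\varepsilon)N$. In the worst case, every test therefore needs exponentially many observations even at this separation.

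Two versions of the TED appear in the article of Tanaka-Ishii and Kobayashi. The algorithm cited in their Section 3.2 computes the general TED, whereas their Appendix A describes the 1-degree TED, which inserts and deletes only leaves. We treat both and find very different behavior. For small fixed $\varepsilon$ and large $N$, the logarithm of the worst-case sample size at separation $(2-\varepsilon)N$ is
$$N\,2^{-(1/\varepsilon)^{1+o(1)}}\quad\text{(general)},\qquad N\varepsilon\,2^{-\Theta(\sqrt{\log(1/\varepsilon)})}\quad\text{(1-degree)}.$$
The permutation test attains both rates.

These results follow from an extremal question: how large a common part must two among any $K$ trees have? Most of the article is devoted to this question. Our statements are asymptotic and concern worst-case distributions, so they do not assess the experiments on particular treebanks.

## 2 Related Work

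Three lines of research bear on this article: 1. Wasserstein tests; 2. codes against deletions; and 3. common subtrees.

For a fixed finite space, Sommerfeld and Munk (2018) obtained the limit laws that underlie Proposition 1 of Tanaka-Ishii and Kobayashi. Do Ba *et al.* (2011) studied sample sizes for Wasserstein testing. Recently, Lee *et al.* (2026) bounded the minimax separation on compact metric spaces through covering numbers, up to constant and logarithmic factors. Such bounds require the geometry of the space as an input, and they do not resolve a small gap below the diameter. Our reduction to an extremal problem is elementary, and its lower bound is the usual birthday argument of distribution testing (see Batu *et al.*, 2013).

In coding theory, Bukh and Ma (2014) studied the longest common subsequence forced in a set of words. Bukh *et al.* (2017) constructed positive-rate codes over $q$ letters whose common subsequences have relative length at most $2/(q+\sqrt q)+\varepsilon$. We borrow their idea of combining periodic blocks of very different periods with an outer code. We give up the constant and also vary the order of the letters, so that only $q$ different periods are needed. This provides the dependence of the rate on $q$ that our application requires.

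For unlabeled ordered trees, Micheli and Rossin (2006) related the general TED to common patterns of permutations. They also proved a lower bound of order $N/\log N$ on the average distance. Uniformly random trees cannot approach the diameter of this metric, because their leaves already give a common forest of about $N/2$ nodes. Largest common subtrees have recently been studied for two critical Galton–Watson trees (Angel *et al.*, 2026) and two uniform attachment trees (Bäumler *et al.*, 2026). Those works concern a typical pair of unordered trees from a given model. In contrast, we optimize over all families and control all their pairs at once. We are not aware of earlier estimates for this problem near the diameter.

Lastly, our count of symmetric subtrees adapts an induction of Pach *et al.* (2012, Lemma 3), who counted the level sets of regular embeddings. Symmetric trees correspond to partitions in which each part divides the next, which were studied by Erdős and Loxton (1979). We prove the forms of these facts that we need.

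## 3 Tree Metric Space

### 3.1 Tree Representations

Trees are finite, rooted, ordered, and unlabeled. Let $|t|$ be the number of nodes of $t$, and let $T_N$ be the set of trees with $N$ nodes. The root has depth $0$. We use two notions of a part of a tree:

- An **induced forest** is any set of nodes, with the ancestor relation and left-to-right order inherited from the tree.
- A **pruning** is a tree obtained by repeatedly deleting leaves other than the root. A pruning preserves the depth of every remaining node.

The *contour word* $w(t)$ records a depth-first traversal, with $\mathsf d$ for each step down an edge and $\mathsf u$ for each step up. It has length $2(|t|-1)$ and determines $t$.

Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between formulas. Throughout, $K\ge2$ and
$$H=N/\log K.$$

### 3.2 Tree Edit Distances

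The *general TED* $m_g$ counts insertions and deletions of nodes, where the children of a deleted node take its place (Tai, 1979; Zhang and Shasha, 1989). The *1-degree TED* $m_1$ allows these operations only on leaves (Selkow, 1977). Let $L_g(t,t')$ be the largest size of a common induced forest, and $L_1(t,t')$ the largest size of a common pruning. The standard description of an edit sequence by its surviving nodes gives, for either distance,
$$m(t,t')=2N-2L(t,t'),\qquad t,t'\in T_N. \tag{1}$$
We omit the subscript in statements that hold for both distances.

Our central quantity is
$$\Lambda(N,K)=\min_{t_1,\dots,t_K\in T_N}\ \max_{i\ne j}L(t_i,t_j), \tag{2}$$
where repetitions are allowed. It is nondecreasing in $K$, and $\Lambda_1\le\Lambda_g$.

To prove $\Lambda(N,K)\ge\ell$, it suffices to give a list of fewer than $K$ parts, each with at least $\ell$ nodes, such that every tree in $T_N$ contains one of them. All our lower bounds on $\Lambda$ take this form.

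## 4 Statistical Tests and Common Parts of Trees

### 4.1 Detectable Distance Between Two Distributions

For distributions $P_1,P_2$ on $T_N$, the Wasserstein distance $W(P_1,P_2)$ is the minimum of $\mathbb E\,m(X,Y)$ over couplings with $X\sim P_1$ and $Y\sim P_2$. A test, which may be randomized, observes $K$ independent trees from each distribution. Let $\rho(N,K)$ be the infimum of those $r$ for which some test satisfies the following:

1. It rejects with probability at most $0.05$ whenever $P_1=P_2$.
2. It rejects with probability at least $0.95$ whenever $W(P_1,P_2)\ge r$.

Because a test can discard observations, $\rho$ is nonincreasing in $K$.

The *permutation test* computes the Wasserstein distance $d^*$ between the two empirical distributions. It then computes the distances $d_1,\dots,d_B$ for $B$ independent, uniformly random splits of the pooled sample into halves. It rejects if
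$$\hat p=\frac{1+\#\{b:d_b\ge d^*\}}{B+1}\le0.05.$$
This is one repetition of the procedure of Tanaka-Ishii and Kobayashi, applied to independent observations. When $P_1=P_2$, exchangeability gives $\Pr(\hat p\le a)\le a$ for all $a\in[0,1]$.

### 4.2 Reduction to the Extremal Problem

The next proposition shows that $\Lambda$ controls the gap $2N-\rho$ from both sides.

**Proposition 1.** *The following hold for either distance.*

*(1) Let $M\ge2K$ be even, and let $\phi$ be a possibly randomized statistic with values in $[0,1]$. There are distributions $P_0,P_1,P_2$ such that $W(P_1,P_2)\ge2N-2\Lambda(N,M)$ and*
$$\mathbb E_{P_1,P_2}\phi\le\mathbb E_{P_0,P_0}\phi+2K^2/M.$$

*(2) If $K$ exceeds an absolute constant and $B\ge19$, then the permutation test has power at least $0.95$ whenever $W(P_1,P_2)\ge2N-\Lambda(N,K)/4000$.*

*In particular, for such $K$,*
$$\Lambda(N,K)/4000\ \le\ 2N-\rho(N,K)\ \le\ 2\Lambda(N,4K^2). \tag{3}$$

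*Proof.* (1) Take $t_1,\dots,t_M$ attaining $\Lambda(N,M)$. Under $P_0$, choose $t_i$ with $i$ uniform in $[M]$. For a uniformly random half $A\subset[M]$, define $P_1$ and $P_2$ by taking $i$ uniform in $A$ and in its complement, respectively. By (1), the required distance bound holds for every $A$.

Compare the $2K$ sampled indices under $(P_0,P_0)$ with those under $(P_1,P_2)$, averaged over $A$. In each experiment, a repeated index has probability at most $2K^2/M$. Given no repetition, both experiments are uniform on sequences of distinct indices. Their total variation distance is thus at most $2K^2/M$, and some $A$ satisfies the claim.

(2) Put $\lambda=\Lambda(N,K)$, and condition on the pooled sample. As long as at least $K$ trees remain, we can remove a pair with $L\ge\lambda$. We thus obtain $J=\lceil K/2\rceil$ disjoint such pairs.

A random split separates each pair with probability $K/(2K-1)>1/2$. The indicators for two different pairs have covariance $K/((2K-1)^2(2K-3))$. By Chebyshev's inequality, at least $J/4\ge K/8$ pairs are separated, except with probability $O(1/K)$. Transporting along those pairs, and arbitrarily elsewhere, gives $d_b\le2N-\lambda/4$.

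The expectation of an optimal coupling of the two empirical distributions is a coupling of $P_1$ and $P_2$. Hence $\mathbb E d^*\ge W(P_1,P_2)$. Markov's inequality for the nonnegative variable $2N-d^*$ gives $\Pr(d^*\le2N-\lambda/4)\le0.001$. Consequently,
$$\Pr(d_b\ge d^*)\le0.001+O(1/K).$$
The test fails to reject only if $d_b\ge d^*$ for at least $\lfloor(B+1)/20\rfloor\ge B/40$ indices $b$. By Markov's inequality, this has probability at most $0.04+O(1/K)$.

Finally, (3) follows from part (2) and from part (1) with $M=4K^2$. □

Note that adding labels with unit replacement cost, as for signed trees, changes only the constants. If $L$ refers to the underlying shapes, then $2N-2L\le m\le2N-L$. The same proof gives (3) with 8000 in place of 4000, provided that every shape admits a labeling.

## 5 Distant Trees Under the General TED

Paths of very different lengths can act as different letters, because only a small fraction of a long path can be matched with a short one. Unlabeled trees can thus simulate a large alphabet. We use the following family of words, which is constructed in Appendix A.

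**Lemma 1.** *Let $q$ be a sufficiently large integer, $D=q^{2q}$, and $n\ge q\log K$ an integer. There are $K$ words of length $nD$ over $[q]$ such that no two have a common subsequence longer than $78nD/q$. Each word is a concatenation of constant segments of length $q^q$.*

**Theorem 1.** *If $H$ is sufficiently large and $K\ge(\log N)^2$, then*
$$\frac{cN}{\log H}\le\Lambda_g(N,K)\le\frac{CN\log\log H}{\log H}.$$
*The upper bound does not require $K\ge(\log N)^2$.*

*Proof.* We begin with the upper bound. Let $q$ be the largest integer with $q^{2q+2}\le H$, so that $q\ge c\log H/\log\log H$. Put $D=q^{2q}$ and $n=\lfloor(N-1)/D\rfloor$. Then $n\ge q^2\log K-1\ge q\log K$, and Lemma 1 applies.

In each word, replace every constant segment of $q^q$ letters $a$ by $q^{q-a}$ paths of $q^a$ nodes each. Placing all the paths side by side gives a forest with $nD$ nodes. In preorder, its nodes correspond to the positions of the word.

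Consider a common induced forest of two such forests. Because the ancestor relation is preserved, each path is matched with at most one path. The nodes matched between paths of equal length give a common subsequence, so there are at most $78nD/q$ of them. A pair of paths of unequal lengths contributes at most $1/q$ times the longer length. All such pairs together contribute at most $2nD/q$.

Add a root above each forest, and add leaves until there are $N$ nodes. This adds at most $D\le N/q^2$ nodes to each forest. Therefore,
$$\Lambda_g(N,K)\le80N/q+2D\le82N/q.$$

For the lower bound, define the *height* of a node as the largest number of nodes on a downward path starting from it. Given $t\in T_N$, let $a_h$ be the number of nodes of height $h$. This sequence is nonincreasing. No node is an ancestor of another of the same height, so $t$ has an induced forest of $a_h$ paths with $h$ nodes each. In particular, $a_h\le N/h$. Put $J=\lceil2\log H\rceil$ and $h_0=2^J$.

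Suppose that at least $N/2$ nodes have height below $h_0$. Then $\sum_{j=0}^{J-1}2^ja_{2^j}\ge N/2$. Hence, for some $j<J$, the tree contains the forest of $\lceil N/(2^{j+1}J)\rceil$ paths with $2^j$ nodes each. There are $J$ such forests, each with at least $N/(2J)$ nodes.

Otherwise, the nodes of height at least $h_0$ form a pruning with more than $N/2$ nodes and at most $N/h_0$ leaves. Its contour word has at most $2N/h_0$ maximal runs, whose endpoints determine the word. For large $H$, the number of possibilities is at most
$$\sum_{i\le2N/h_0}\binom{2N}{i}\le(eh_0)^{2N/h_0}\le K^{2\log(2eH^2)/H}\le\sqrt K.$$
Since $J\le2\log N+1\le2\sqrt K+1$, the two cases together give a list of fewer than $K$ forests. Hence $\Lambda_g(N,K)\ge N/(2J)$. □

## 6 Distant Trees Under the 1-Degree TED

A common pruning can branch only where both trees branch at the same depth. This allows much smaller common parts. We first identify the prunings that cannot be avoided, and we then introduce random trees that seldom branch at the same depth.

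### 6.1 Symmetric Trees

A *symmetric tree* is specified by a possibly empty sequence $(b_1,\dots,b_h)$ of positive integers. Every node at depth $i-1$ has $b_i$ children, and the nodes at depth $h$ are leaves. Let $\mathcal S(t)$ be the set of sequences whose symmetric trees are prunings of $t$.

**Lemma 2.** *(1) Every tree satisfies $|\mathcal S(t)|=|t|$.*

*(2) Let $n\ge256$ be an integer and $\ell=2^{\sqrt{2\log n}-4}$. There is a family $\mathcal F_n$ of fewer than $n$ trees, each with more than $\ell$ nodes, such that every tree with at least $n$ nodes has a pruning in $\mathcal F_n$.*

*Proof.* (1) Let $t_1,\dots,t_k$ be the subtrees at the children of the root. A sequence $(b,\sigma)$ belongs to $\mathcal S(t)$ exactly when $\sigma\in\mathcal S(t_i)$ for at least $b$ indices $i$. Summing over $b$ and $\sigma$, and including the empty sequence, gives $|\mathcal S(t)|=1+\sum_i|\mathcal S(t_i)|$. The claim follows by induction.

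(2) Put $x=\log\ell\ge0$, and let $A$ be the number of symmetric trees with at most $\ell$ nodes. Such a tree is determined by its distinct level sizes $1=v_0<\dots<v_s\le\ell$ and their multiplicities. Each ratio $v_{i+1}/v_i$ is an integer. Giving each sequence of sizes the weight $(\ell/v_s)^2\ge1$, we see that the number of sequences is at most
$$\ell^2\sum_{s\ge0}\Big(\sum_{b\ge2}b^{-2}\Big)^s<4\ell^2.$$
Because $v_i\ge2^i$, its multiplicity is at most $\ell/2^i$. Thus, the multiplicities can be chosen in at most $\prod_{0\le i\le x}2^{x-i}\le2^{(x+1)^2/2}$ ways. It follows that
$$\ell A\le2^{(x+1)^2/2+3x+2}<2^{(x+4)^2/2}=n.$$

By part (1), a tree with at least $n$ nodes therefore has a symmetric pruning with more than $\ell$ nodes. Choose one of minimum size. Removing its last level leaves at most $\ell$ nodes. Its last entry $b$ is also at most $\ell$: if $b\ge2$, lowering that entry by one leaves at least $b$ and at most $\ell$ nodes. There are at most $\ell A<n$ symmetric trees of size above $\ell$ with these two properties, and they form $\mathcal F_n$. □

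### 6.2 Random Trees

For a distribution $\nu$ on trees and an integer $h\ge1$, generate a tree as follows.

1. Choose $z$ uniformly from $\{0,\dots,h-1\}$, and grow a path from the root to depth $z$.
2. Give its last node two children, and continue both branches as paths to depth $h$.
3. Use the two nodes at depth $h$ as the roots of independent trees from $\nu$.

We denote the resulting distribution by $\Phi_h\nu$. This operation doubles the number of leaves, while two independent outputs have the same $z$ only with probability $1/h$. Iterating it with increasing $h$ gives the following estimate, which is proved in Appendix B.

**Lemma 3.** *For every integer $I\ge2$, there are a distribution on trees with at least $2^{I^2}$ nodes and a number $1\le\mu\le2^{2I+C(\log I)^2}$ such that two independent samples satisfy*
$$\mathbb E\exp\big(L_1(t,t')/(2\mu)\big)\le2.$$

### 6.3 Size of the Forced Common Pruning

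**Theorem 2.** *Suppose that $H\to\infty$ and $\log K/(\log\log N)^2\to\infty$. Put $G=\min(K,H)$.*

*(1) We have*
$$2^{(\sqrt2-o(1))\sqrt{\log G}}\,\log K\ \le\ \Lambda_1(N,K)\ \le\ 2^{(2+o(1))\sqrt{\log G}}\,\log K.$$

*(2) If also $\log K=o(\log N)$, then $\Lambda_1(N,K)=2^{(2+o(1))\sqrt{\log K}}$.*

*Proof.* (1) *Upper bound.* Pruning cannot increase $L_1$, so it suffices to construct trees with at least $N$ nodes.

Suppose first that $G=H$. Apply Lemma 3 with $I=\lceil\sqrt{\log H}\rceil$, and attach $n=\lceil\log K\rceil$ independent samples below a new root. The resulting tree has at least $nH\ge N$ nodes. A common pruning of two independent such trees uses an order-preserving partial matching of the children of their roots. There are at most $4^n$ such matchings, and within each one the matched pairs of subtrees are independent. Hence
$$\mathbb E\exp\big((L_1-1)/(2\mu)\big)\le8^n,\qquad \Pr(L_1>1+8\mu n)\le8^ne^{-4n}<K^{-2}.$$
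A union bound over the pairs among $K$ independent trees gives $\Lambda_1\le1+8\mu n$, as required.

Suppose next that $G=K$. Here we use a Reed–Solomon code. Put $n=\lceil\log N\rceil$ and $r=\lceil\sqrt{\log K}\rceil$, and choose a prime $q$ between $\max(n,2^r)$ and twice that number. There are $q^r\ge K$ polynomials $f$ of degree below $r$ over $\mathbb F_q=\{0,\dots,q-1\}$.

For each $f$, take the symmetric tree of depth $nq$ in which the nodes at depths $iq+f(i)$, $0\le i<n$, have two children and all other inner nodes have one. It has $2^n\ge N$ leaves. Distinct polynomials agree at no more than $r-1$ points, so every level of a common pruning has at most $2^{r-1}$ nodes. Therefore,
$$\Lambda_1\le(nq+1)2^{r-1}\le2n^24^r=2^{(2+o(1))\sqrt{\log K}}. \tag{4}$$

*Lower bound.* If $K<H^4$, apply Lemma 2(2) with $n=\lfloor G\rfloor\le\min(K,N)$. It gives $\Lambda_1\ge2^{\sqrt{2\log n}-4}$, which suffices because $\log K\le4\log G$.

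Now let $K\ge H^4$, so that $G=H$. We will find many symmetric trees and join them into a pruning with a short description. Put
$$k=\Big\lfloor\frac{\log K}{4\log H}\Big\rfloor,\qquad s=\Big\lfloor\frac N{2k}\Big\rfloor.$$
Then $k\ge\log K/(8\log H)$, $N/k\le8H\log H$, and $s\ge H$.

In any tree with at least $s$ edges, choose a deepest node $v$ having at least $s$ edges below it. Each branch at $v$, including its top edge, has at most $s$ edges. Hence some initial sequence of these branches has between $s$ and $2s-1$ edges in total. Remove those branches while retaining $v$, and regard them as a *piece* rooted at $v$.

Because $N\ge2sk$, this operation can be performed $k$ times on any $t\in T_N$. Let $v_i$ be the root of the $i$th piece, and let $t^{(i)}$ be the tree remaining after its removal. Choose a pruning $f_i\in\mathcal F_s$ of that piece.

We now build a pruning $t^*$ of $t$, starting from its root. For $i=k,k-1,\dots,1$, add the missing part of the path to $v_i$, and then add $f_i$. Before step $i$, the current tree lies in $t^{(i)}$, so all edges of $f_i$ are new. Thus,
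$$|t^*|\ge k\,2^{\sqrt{2\log s}-5}\ge\frac{2^{\sqrt{2\log H}}\log K}{256\log H}. \tag{5}$$

It remains to count the possibilities for $t^*$. If $v_i$ is already present at step $i$, the branches of $f_i$ precede all its current children. Otherwise, a new path is attached with $f_i$ at its end. In either case, the step inserts one consecutive word $\mathsf d^jw(f_i)\mathsf u^j$, with $j\ge0$, into the contour word.

Enclose each inserted word in a pair of markers. The final marked word has length at most $3N$, and its markers are properly nested. It is determined by the positions of the opening markers, the positions of the closing markers, and one member of $\mathcal F_s$ for each pair. Indeed, the symbols lying directly inside a pair spell $\mathsf d^jw(f_i)\mathsf u^j$, and their number determines $j$. For large $H$, the number of possible trees $t^*$ is consequently at most
$$\binom{3N}{k}^2s^k\le(4N/k)^{3k}\le(32H\log H)^{3k}<H^{4k}\le K.$$
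Together with (5), this proves the lower bound.

(2) The upper bound is (4). For the lower bound, fix an integer $\gamma\ge3$, and put
$$x=\big\lfloor2(1-2/\gamma)\sqrt{\log K}\big\rfloor,\qquad \ell=2^x.$$
Since $\log K=o(\log N)$, we eventually have $N\ge\ell^{2\gamma x}$. Let $t\in T_N$. If $t$ has a node at depth $\ell$, it contains the path to that depth. If a node at depth below $\ell$ has at least $\ell$ children, then $t$ contains a path with $\ell$ leaves attached to its end. These cases account for $\ell+1$ prunings, each with at least $\ell$ nodes.

Otherwise, every sequence in $\mathcal S(t)$ has length and entries below $\ell$. At most $\ell(\ell^2)^{\gamma x-1}<N$ such sequences have fewer than $\gamma x$ entries greater than 1. By Lemma 2(1), some sequence in $\mathcal S(t)$ thus has at least $\gamma x$ such entries.

Number the positions of this sequence from its end, starting at 1. Among the $\gamma$ intervals
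$$[2^a,2^{a+x/\gamma}),\qquad a=0,\ x/\gamma,\ \dots,\ (\gamma-1)x/\gamma,$$
one contains the positions of at least $x$ entries greater than 1. Set $\lceil x-a\rceil$ of these entries to 2, and set all other entries of the sequence to 1. The result is again a pruning of $t$. It has at least $2^a$ levels of size at least $2^{x-a}$, and hence at least $\ell$ nodes.

This pruning is specified by the length of the sequence, the value of $a$, and the selected positions. The number of choices is at most
$$\ell\gamma\max_a2^{(a+x/\gamma)(x-a+1)}\le\ell\gamma\,2^{(x+x/\gamma+1)^2/4}=K^{(1+1/\gamma)^2(1-2/\gamma)^2+o(1)}.$$
The exponent is eventually below 1 and bounded away from it, so the whole list has fewer than $K$ members. Hence $\Lambda_1\ge2^x$. As $\gamma$ is arbitrary, the claim follows. □

## 7 Comparison of Tests Under the Two Distances

We now return to the testing problem. Let $K^*(N,\varepsilon)$ be the least sample size $K$ for which $\rho(N,K)\le(2-\varepsilon)N$.

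**Theorem 3.** *(1) If $K\ge N$ and $H$ is sufficiently large, then*
$$\frac{cN}{\log H}\le2N-\rho_g(N,K)\le\frac{CN\log\log H}{\log H},$$
$$2^{(\sqrt2-o(1))\sqrt{\log H}}\log K\le2N-\rho_1(N,K)\le2^{(2+o(1))\sqrt{\log H}}\log K,$$
*where the $o(1)$ terms tend to zero uniformly as $H\to\infty$. Both lower bounds on the gap are attained by the permutation test with any $B\ge19$.*

*(2) For either distance, as $N\to\infty$, we have $\rho(N,K)=(2-o(1))N$ if and only if $\log K=o(N)$.*

*(3) For every sufficiently small $\varepsilon>0$ and all $N$ large enough in terms of $\varepsilon$,*
$$2^{-(C/\varepsilon)\log(1/\varepsilon)}\le\frac{\log K_g^*}{N}\le2^{-c/\varepsilon},$$
$$\varepsilon\,2^{-(2+o(1))\sqrt{\log(1/\varepsilon)}}\le\frac{\log K_1^*}{N}\le\varepsilon\,2^{-(\sqrt2-o(1))\sqrt{\log(1/\varepsilon)}},$$
*where the $o(1)$ terms tend to zero with $\varepsilon$.*

*Proof.* (1) Since $K\ge N\ge H$, the hypotheses of Theorems 1 and 2(1) hold whenever $H\to\infty$, and $G=H$. Replacing $K$ by $4K^2$ changes $\log K$ and $H$ by a factor of at most 3. The claims now follow from Proposition 1.

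(2) If $\log K=o(N)$, increase $K$ to $\max(K,N)$. Part (1) and monotonicity give $2N-\rho=o(N)$. Conversely, suppose that $\log K\ge\eta N$ for infinitely many $N$, where we may take $\eta>0$ arbitrarily small. Decrease $K$ to $\lceil2^{\eta N}\rceil$. Part (1) then bounds $(2N-\rho)/N$ away from zero along this subsequence.

(3) Take $K=\lceil2^{\eta N}\rceil$ for small fixed $\eta$, so that $H\to1/\eta$ as $N\to\infty$. For the general TED, part (1) places $(2N-\rho)/N$ between
$$\frac{c}{\log(1/\eta)}\quad\text{and}\quad\frac{C\log\log(1/\eta)}{\log(1/\eta)}.$$
For the 1-degree TED, it lies between
$$\eta\,2^{(\sqrt2-o(1))\sqrt{\log(1/\eta)}}\quad\text{and}\quad\eta\,2^{(2+o(1))\sqrt{\log(1/\eta)}}.$$
If the lower estimate exceeds $\varepsilon$, then $K^*\le K$. If the upper estimate is below $\varepsilon$, then $K^*>K$. Solving these inequalities for $\eta$ gives the stated bounds. □

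Note that averaging p-values does not remove the obstruction. Suppose that $\log K=o(N)$, and apply Proposition 1(1) with $M=2K^3$ and $\phi=1-\hat p$. Theorem 1 gives $\Lambda(N,M)=o(N)$, and $\mathbb E\hat p\ge1/2$ under the null hypothesis. We obtain distributions with
$$W(P_1,P_2)=(2-o(1))N\qquad\text{and}\qquad\mathbb E_{P_1,P_2}\hat p\ge\tfrac12-\tfrac1K.$$
Even with unlimited data and fresh samples in every repetition, the average p-value converges to at least $1/2-1/K$ for this almost maximally distant pair.

Note also that the same construction limits the empirical Wasserstein distance itself. Two independent samples from $P_0$ have no repeated index with probability at least $1-1/K$, in which case their distance is $(2-o(1))N$. Thus, the convergence to zero that holds for fixed $N$ can require exponentially many observations before the distance falls by any fixed fraction of the diameter.

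## 8 Conclusion

This article has shown that, for worst-case distributions of $N$-node ordered trees, every test with a subexponential sample requires a Wasserstein separation asymptotic to the diameter. We estimated the remaining gap through the common parts forced among $K$ trees. For the general TED, these parts are forests of equal paths and trees with few leaves. For the 1-degree TED, they are assembled from symmetric trees. For $K\ge N$ and large $H$, the permutation test is optimal to the precision of Theorem 3.

Two quantitative questions remain open. We have not removed the factor $\log\log H$ between the bounds of Theorem 1. In Theorem 2(1), the constant in the exponent lies between $\sqrt2$ and $2$, and we have identified it as $2$ only in the range of Theorem 2(2).

## Appendix

### A Words with Short Common Subsequences

We prove Lemma 1. Two independent uniform permutations of $[q]$ have a common subsequence of length $k=\lceil4\sqrt q\rceil$ with probability at most
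$$\binom qk\frac1{k!}\le(e^2q/k^2)^k\le2^{-k}.$$
For large $q$, we can therefore fix permutations $\pi_1,\dots,\pi_q$ whose pairwise common subsequences have length at most $4\sqrt q$.

For $r,s\in[q]$, put $R_r=q^{q+r-1}$ and define the *block*
$$w_{r,s}=\big(\pi_s(1)^{R_r}\cdots\pi_s(q)^{R_r}\big)^{D/(qR_r)},$$
where powers denote repetition. It has length $D$ and consists of constant segments of length $q^q$. Each of our words will be a concatenation of $n$ blocks.

A *chain* is a set of cells of $[n]^2$ that is totally ordered coordinatewise. It has fewer than $2n$ cells. For $k\le n$, there are at most $\binom{n+k-1}{k}^2\le(2en/k)^{2k}$ chains with $k$ cells.

Consider independent uniform sequences $\xi,\xi'\in[Q]^n$, where $Q\ge64$. The probability that $\xi_i=\xi'_j$ at every cell $(i,j)$ of a given $k$-cell chain is $Q^{-k}$, because each successive cell introduces a new row or column. For $k=\lceil8n/\sqrt Q\rceil$, the probability that such a chain exists is therefore at most $(e^2/16)^k\le2^{-k}$.

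Choose all block indices $(r,s)$ of the $K$ words independently and uniformly. Apply the preceding estimate to $r$ with $Q=q$, and to $(r,s)$ with $Q=q^2$. Since $2\binom K2\,2^{-8n/q}<1$, there is a choice such that, for every pair of words, every chain has

- at most $8n/\sqrt q$ cells whose two blocks have the same $r$, and
- at most $8n/q$ cells whose two blocks have the same $(r,s)$.

Fix a common subsequence of two of these words. The pairs of blocks between which it matches letters form a chain. We bound the contributions of its cells in three cases.

**Equal $r$ and equal $s$.** Each cell contributes at most $D$, for a total of at most $8nD/q$.

**Equal $r$ and different $s$.** Each of the two blocks has $D/(qR_r)$ periods, so matches occur between fewer than $2D/(qR_r)$ pairs of periods. Within one such pair, the distinct matched letters form a common subsequence of the two permutations. The pair thus contributes at most $4\sqrt q\,R_r$. Each cell contributes at most $8D/\sqrt q$, for a total of at most $64nD/q$.

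**Different $r$.** Let the two run lengths be $R$ and $R'\le R/q$. Let $x$ and $y$, respectively, be the lengths of the shortest intervals containing this cell's matched letters in the two blocks. The first interval meets at most $x/R+2$ runs, whose partners lie in disjoint subintervals of the second. An interval of length $z$ in the second block contains any given letter at most $z/q+R'$ times. The cell therefore contributes at most
$$y/q+(x/R+2)R'\le(x+y+2D)/q.$$
Within each word, the intervals of different cells are disjoint. The sum of $x+y$ is thus at most $2nD$, and these cells contribute at most $6nD/q$ in total.

The three cases sum to $78nD/q$. □

### B Moments of the Largest Common Pruning

We prove Lemma 3. For an integer $k\ge1$, define the norm
$$\|X\|_{(k)}=\sup_{j\ge k}\Big(\frac{k!}{j!}\,\mathbb E|X|^j\Big)^{1/j},$$
where $j$ ranges over integers. A nonnegative constant has norm equal to itself. If $X\ge0$ and $\mu=\|X\|_{(k)}$, then the definition and Jensen's inequality give
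$$\frac{\mathbb EX^l}{l!}\le\frac{\mu^l}{\min(l,k)!}\qquad(l\ge0). \tag{6}$$
In particular, $\mathbb Ee^{X/(2\mu)}\le2$. The definition also gives
$$\|X\|_{(k)}\le k^{2/k}\|X\|_{(k-2)}\qquad(k\ge3). \tag{7}$$

Write $X_\nu=L_1(t,t')$ for independent $t,t'\sim\nu$. We claim that, for $h=k^22^k$,
$$\|X_{\Phi_h\nu}\|_{(k)}\le2h+4^{1/k}e^{1/k^2}\|X_\nu\|_{(k)}. \tag{8}$$

To see this, take two independent trees from $\Phi_h\nu$, with branching depths $z,z'$. For $a,b\in\{1,2\}$, let $X_{ab}$ be the value of $L_1$ between subtree $a$ of the first tree and subtree $b$ of the second, both rooted at depth $h$. Each $X_{ab}$ has the law of $X_\nu$, and $X_{11}$, $X_{22}$, and $(z,z')$ are independent.

A common pruning has at most $2h$ nodes at depths less than $h$. It can have two nodes at depth $h$ only if $z=z'$, and these must then be matched in order. Its size is therefore at most $2h+Y$, where
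$$Y=\max\{X_{11},X_{12},X_{21},X_{22},\ \mathbf 1(z=z')(X_{11}+X_{22})\}.$$
For every integer $j\ge k$,
$$Y^j\le\sum_{a,b}X_{ab}^j+\mathbf 1(z=z')\sum_{l=1}^{j-1}\binom jlX_{11}^lX_{22}^{j-l}.$$
With $\mu=\|X_\nu\|_{(k)}$, inequality (6) yields
$$\frac{k!}{j!}\,\mathbb EY^j\le\mu^j\Big(4+\frac1h\sum_{l=1}^{j-1}\frac{k!}{\min(l,k)!\,\min(j-l,k)!}\Big).$$
The two minima sum to at least $k$, so every summand is at most $2^k$. The right side is thus at most $\mu^j(4+j/k^2)\le4\mu^je^{j/k^2}$. Taking $j$th roots and using the triangle inequality proves (8).

Now let $\nu_0$ be concentrated on the one-node tree. Obtain $\nu_i$ from $\nu_{i-1}$ by applying $\Phi_h$ exactly $k$ times, where $k=2i$ and $h=k^22^k$. Every tree from $\nu_I$ has $2^{I(I+1)}$ leaves.

Put $\mu_0=1$ and $\mu_i=\|X_{\nu_i}\|_{(2i)}$. We have $\|X_{\nu_{i-1}}\|_{(k)}\le k^{2/k}\mu_{i-1}$, by (7) for $i\ge2$ and directly for $i=1$. Applying (8) a total of $k$ times gives
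$$\mu_i\le4e^{1/k}\big(k^{2/k}\mu_{i-1}+2k^32^k\big).$$
Hence
$$\frac{\mu_i}{4^i}\le(4i)^{1/i}\Big(\frac{\mu_{i-1}}{4^{i-1}}+64i^3\Big).$$
Iterating this inequality, we conclude that
$$\mu_I\le4^I(1+64I^4)\prod_{i=1}^I(4i)^{1/i}\le2^{2I+C(\log I)^2}.$$
By (6), the distribution $\nu_I$ and the number $\mu_I$ satisfy the lemma. □

## References

Angel, O., Atamanchuk, C., Brandenberger, A., Donderwinkel, S., and Khanfir, R. (2026). The largest common subtree of two random trees. arXiv:2601.00119.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, **60**(1), Article 4.

Bäumler, J., Kerriou, C., Lodewijks, B., Martin, J., Powierski, E., Rácz, M. Z., and Sridhar, A. (2026). On the largest common subtree of uniform attachment trees. arXiv:2609.30098.

Bukh, B. and Ma, J. (2014). Longest common subsequences in sets of words. *SIAM Journal on Discrete Mathematics*, **28**(4), 2042–2049.

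Bukh, B., Guruswami, V., and Håstad, J. (2017). An improved bound on the fraction of correctable deletions. *IEEE Transactions on Information Theory*, **63**(1), 93–103.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, **48**(2), 428–442.

Erdős, P. and Loxton, J. H. (1979). Some problems in partitio numerorum. *Journal of the Australian Mathematical Society, Series A*, **27**, 319–331.

Lee, B., Kim, I., and Park, C. (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.

Micheli, A. and Rossin, D. (2006). Edit distance between unlabeled ordered trees. *RAIRO – Theoretical Informatics and Applications*, **40**(4). arXiv:math/0506538.

Pach, J., Solymosi, J., and Tardos, G. (2012). Remarks on a Ramsey theory for trees. *Combinatorica*, **32**(4), 473–482.

Selkow, S. M. (1977). The tree-to-tree editing problem. *Information Processing Letters*, **6**(6), 184–186.

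Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *Journal of the Royal Statistical Society, Series B*, **80**(1), 219–238.

Tai, K.-C. (1979). The tree-to-tree correction problem. *Journal of the ACM*, **26**(3), 422–433.

Tanaka-Ishii, K. and Kobayashi, K. (n.d.). Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing*, **18**(6), 1245–1262.
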